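\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{dsfont,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}

\title{\textbf{Convex Set Detection by Counting}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The indicator of an unknown segment is observed with noise at $n$ regular or random points. Brunel proved that, for Gaussian noise, the shortest detectable length is of order $1/n$ if the segment starts at the origin, and $(\ln n)/n$ otherwise. We give a short, self-contained proof of this theorem, with the same tests and assumptions. One union bound controls both errors of the scan test under both designs, and the logarithmic lower bound uses nothing about the design except that it has $n$ points. The same arguments give Brunel's estimation rates for the plain least squares estimator, without sample splitting.
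\end{abstract}

\section{Introduction}

Suppose that we observe pairs $(X_i,Y_i)$ such that
\begin{equation}\label{Model}
Y_i=\mathds 1(X_i\in G)+\xi_i,\qquad i=1,\ldots,n,
\end{equation}
where $G\subseteq[0,1]$ is an unknown segment, possibly empty. The errors $\xi_i$ are i.i.d., independent of the design $\mathcal X=(X_1,\ldots,X_n)$, and subgaussian: for some $\sigma>0$,
\begin{equation}\label{subgauss}
\E[e^{u\xi_1}]\leq e^{\sigma^2u^2/2},\qquad u\in\mathbb R.
\end{equation}
By Gaussian noise we mean $\xi_1\sim\mathcal N(0,\sigma^2)$. The design is one of the following:
\begin{enumerate}
\item[(DD)] the grid $X_i=i/n$;
\item[(RD)] a sample of $n$ independent uniform points of $[0,1]$.
\end{enumerate}
How long must $G$ be for its presence to be noticed, and how accurately can it be recovered? Brunel \cite{Brunel2014} answered both questions. Our main purpose is to simplify the proof of his detection theorem \cite[Theorem 1]{Brunel2014}.

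In \cite{Brunel2014}, each error of the scan test is bounded separately for each design, and (RD) requires a lemma on spacings of order statistics. The lower bounds rest on Hellinger affinities and, following \cite{Gayraud2001}, on the variance of an average likelihood ratio, again computed once for each design. Long segments are estimated at the rate $1/n$ in two steps. Half of the sample gives a pilot estimator, whose analysis is imported from \cite{Brunel2013}, and the other half is used to locate the endpoints. The journal version \cite{Brunel2018} keeps this construction and extends the estimation rates $1/n$ to (RD), with tails of the form $e^{-c\sqrt x}$.

The tools used below are classical. In \cite{ADH2005} and \cite{ChanWalther2013}, sharp detection thresholds are obtained for Gaussian noise on a grid, and comparing intervals with the cells of a fixed partition is a familiar device in that literature. The shortest lower bound we know on a grid is the second moment argument of \cite{ACHZ2008}, applied to disjoint sets of equal cardinality in \cite[Section 4.1]{ABDL2010}. Our Lemma \ref{Lower} is a variant of it, in which the sets containing too many points are discarded first. The description of a change point estimator by random walks with negative drift goes back to Hinkley \cite{Hinkley1970}, and the geometric series in our Lemma \ref{Endpoint} already appears in the proof of \cite[Theorem 2]{Brunel2014}. For the localization of several change points of unknown heights by least squares, see \cite{YaoAu1989} and, with a multiscale penalty, \cite{VFLR2023}.

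\subsection{Notation}

We assume $n\geq2$. For $J\subseteq[0,1]$, let $|J|$ be its Lebesgue measure and $N(J)=\#\{i:X_i\in J\}$. The law of the observations is $\PP_G$. For a fixed $\mu\in(0,1)$, the classes of interest are
\begin{gather*}
\mathcal S=\{[a,b]:0\leq a\leq b\leq1\},\qquad
\mathcal S_0=\{[0,\theta]:0\leq\theta\leq1\},\\
\mathcal S(\mu)=\{G\in\mathcal S:|G|\geq\mu\}.
\end{gather*}

Let $h=h_n\in(0,1)$. The error of a test $\tau_n\in\{0,1\}$ of $G=\emptyset$ against $|G|\geq h$, on a class $\mathcal C$, is
$$\gamma_n(\tau_n,\mathcal C)=\PP_\emptyset[\tau_n=1]+\sup_{G\in\mathcal C,\,|G|\geq h}\PP_G[\tau_n=0].$$
The test is consistent if this error tends to $0$. A sequence $r_n$ is a separation rate if a consistent test exists when $h/r_n\to\infty$, and none exists when $h/r_n\to0$. For estimation, the minimax risk is
$$\mathcal R_n(\mathcal C)=\inf_{\hat G_n}\sup_{G\in\mathcal C}\E_G\big[|\hat G_n\triangle G|\big].$$
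We write $A_n\asymp_\sigma B_n$ if $A_n/B_n$ eventually lies between two positive constants that depend only on $\sigma$.

For $u>0$, put $\psi(u)=u$ under (DD) and $\psi(u)=1-e^{-u}$ under (RD). Our bounds involve
$$\rho=e^{-1/(8\sigma^2)},\qquad \lambda=\psi\Big(\frac1{8\sigma^2}\Big),\qquad \varepsilon_n(h)=\frac{4n^2}{\rho h}\,e^{-\lambda nh/4}.$$

\subsection{Contributions of the paper}

The rates, the tests and the least squares criterion are those of \cite{Brunel2014,Brunel2018}. The proofs are shortened by three observations.
\begin{enumerate}
\item A false alarm, a missed detection and a large estimation error all imply that some set far from the truth fits the data at least as well as the truth. One count bounds the probability of this event (Lemma \ref{Upper}), with no order statistics.
\item A segment much shorter than $1/n$ usually contains no design point. Among $M$ disjoint segments, few contain many more than $n/M$ points, whatever the design (Lemma \ref{Lower}). These two facts replace the Hellinger affinities and the exponential moments of the design in the lower bounds.
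\item Two intersecting segments can exchange their endpoints without changing the sum of their criteria. This identity replaces the two-step estimator. As a by-product, the tails under (RD) improve from $e^{-c\sqrt x}$ to $e^{-cx}$.
\end{enumerate}
The only outside results we use are the inequalities of Markov, Cauchy--Schwarz and Hoeffding.

\subsection{Organization of the paper}

Section \ref{SecDet} states the detection theorem and Section \ref{SecEst} the results on estimation. A brief discussion follows in Section \ref{SecDisc}. The proofs are in Section \ref{SecProofs}, and that of the detection theorem is entirely contained in Section \ref{SecMain}.

\section{Detection of a set}\label{SecDet}

We recall the two tests of \cite{Brunel2014}. Let $p_0=\PP[\xi_1\leq1/2]$ and $p_1=\PP[\xi_1\leq-1/2]$. If $p_1<p_0$, as is the case for Gaussian noise, fix $c\in(p_1,p_0)$ and set
$$S=\#\{i:X_i\leq h,\ Y_i\leq1/2\},\qquad T_n^0=\mathds 1\big(S\leq cN([0,h])\big).$$
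The score of a set $G'$ and the scan test are
$$R(G')=\sum_{i:X_i\in G'}\Big(Y_i-\frac12\Big),\qquad T_n^1=\mathds 1\Big(\max_{G'\in\mathcal S,\,|G'|\geq h}R(G')\geq0\Big).$$
The maximum is attained because, for given data, $R$ takes finitely many values.

\begin{theorem}\label{TestThm}
In Model \eqref{Model}, the following holds under both (DD) and (RD).
\begin{enumerate}
\item If $p_1<p_0$ and $nh\to\infty$, then $\gamma_n(T_n^0,\mathcal S_0)\to0$. If $nh\to0$, then $\inf_{\tau_n}\gamma_n(\tau_n,\mathcal S_0)\to1$.
\item If $nh/\ln n\to\infty$, then $\gamma_n(T_n^1,\mathcal S)\to0$. If $nh/\ln n\to0$ and the noise is Gaussian, then $\inf_{\tau_n}\gamma_n(\tau_n,\mathcal S)\to1$.
\end{enumerate}
In particular, for Gaussian noise, $1/n$ is a separation rate on $\mathcal S_0$ and $(\ln n)/n$ is a separation rate on $\mathcal S$.
\end{theorem}

This contains \cite[Theorem 1]{Brunel2014}. The lower bounds proved there have the limit $1/2$ instead of $1$, and both assume Gaussian noise.

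\section{Estimation of a set}\label{SecEst}

\subsection{Least squares estimators}

Since $\sum_i(Y_i-\mathds 1(X_i\in G'))^2=\sum_iY_i^2-2R(G')$, least squares estimators are maximizers of the score. Let $\hat G_n^0$ and $\hat G_n$ be any measurable maximizers of $R$ over $\mathcal S_0$ and $\mathcal S$, respectively. Neither depends on $\sigma$ or $\mu$.

\begin{theorem}\label{EstThm}
Put $C_0=2/(\rho(1-\rho))$. Under both (DD) and (RD), for all $x,h>0$,
\begin{align}
\sup_{G\in\mathcal S_0}\PP_G\big[|\hat G_n^0\triangle G|\geq x/n\big]&\leq C_0e^{-\lambda x},\label{Est0}\\
\sup_{G\in\mathcal S}\PP_G\big[|\hat G_n\triangle G|\geq h\big]&\leq\varepsilon_n(h),\label{EstS}\\
\sup_{G\in\mathcal S(\mu)}\PP_G\big[|\hat G_n\triangle G|\geq x/n\big]&\leq2C_0e^{-\lambda x/2}+\varepsilon_n(\mu).\label{EstMu}
\end{align}
\end{theorem}

\begin{remark}
The three deviation inequalities of \cite{Brunel2014} follow. Put $C_2=\lambda/4$ and $C_1=C_2/\rho$. For $nh=x+4(\ln n)/C_2$, the bound \eqref{EstS} is at most $C_1e^{-C_2x}$, which is Theorem 5 there. Under (DD), $\lambda/2=1/(16\sigma^2)$, so for large $n$ the bound \eqref{EstMu} is at most
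$$2C_0e^{-\mu x/(256\sigma^2)}+C_1n^4e^{-C_2\mu n/2},$$
which is Theorem 8 there. Theorem 2 there concerns $G=[0,\theta]$ under (DD), with the estimated endpoint restricted to the design. If $\theta\geq1/n$, this estimator still has score at least $R(G)$, which is all that the proof of \eqref{Est0} uses. If $\theta<1/n$, the set of restricted maximizers has the same law as for $\theta=1/n$, because it does not depend on $Y_1$. So \eqref{Est0} holds for this estimator with $C_0/\rho$ in place of $C_0$.
\end{remark}

\subsection{Minimax rates}

\begin{corollary}\label{Rates}
Under both (DD) and (RD), $\mathcal R_n(\mathcal S_0)\asymp_\sigma1/n$ and $\mathcal R_n(\mathcal S(\mu))\asymp_\sigma1/n$. For Gaussian noise, $\mathcal R_n(\mathcal S)\asymp_\sigma(\ln n)/n$.
\end{corollary}

On $\mathcal S(\mu)$, the value of $\mu$ only affects how large $n$ has to be.

\section{Conclusion and discussion}\label{SecDisc}

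Table \ref{Table1} records where each rate comes from. On the class $\mathcal S$, the same two lemmas settle detection and estimation, which explains why the two rates agree.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Problem & Rate & Upper bound & Lower bound\\
\hline
Detection on $\mathcal S_0$ & $1/n$ & Hoeffding & empty interval\\
Detection on $\mathcal S$ & $(\ln n)/n$ & Lemma \ref{Upper} & Lemma \ref{Lower}\\
\hline
Estimation on $\mathcal S_0$ & $1/n$ & Lemma \ref{Endpoint} & empty interval\\
Estimation on $\mathcal S$ & $(\ln n)/n$ & Lemma \ref{Upper} & Lemma \ref{Lower}\\
Estimation on $\mathcal S(\mu)$ & $1/n$ & Lemmas \ref{Upper} and \ref{Endpoint} & empty interval\\
\hline
\end{tabular}
\caption{Rates for Gaussian noise, under either design.}
\label{Table1}
\end{table}

The upper bounds use the design only through inequality \eqref{design} below. They therefore extend, with another function $\psi$, to i.i.d.\ designs whose density is bounded away from $0$. Lemma \ref{Lower} holds for every design independent of the noise, so no such design can remove the logarithm. We have not tried to obtain sharp constants.

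\section{Proofs}\label{SecProofs}

\subsection{Proof of Theorem \ref{TestThm}}\label{SecMain}

For every interval $J\subseteq[0,1]$ and every $u>0$,
\begin{equation}\label{design}
\E\big[e^{-uN(J)}\big]\leq e^{u-\psi(u)n|J|}.
\end{equation}
Indeed, $N(J)\geq n|J|-1$ under (DD), and the left side equals $(1-\psi(u)|J|)^n$ under (RD).

\subsubsection*{On the class $\mathcal S_0$}

\paragraph{Upper bound.}
Let $N=N([0,h])$ and $\delta=\min(p_0-c,c-p_1)>0$. Given $\mathcal X$, the variable $S$ is binomial, with parameters $(N,p_0)$ under the null hypothesis and $(N,p_1)$ under every alternative. By Hoeffding's inequality \cite{Hoeffding1963}, it deviates from its mean by at least $\delta N$ in a prescribed direction with probability at most $e^{-2\delta^2N}$. Hence $\gamma_n(T_n^0,\mathcal S_0)\leq2\E[e^{-2\delta^2N}]$, which tends to $0$ by \eqref{design} when $nh\to\infty$.

\paragraph{Lower bound.}
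The laws $\PP_\emptyset$ and $\PP_{[0,h]}$ coincide on the event $\{N=0\}$. So every test satisfies $\gamma_n(\tau_n,\mathcal S_0)\geq\PP[N=0]\geq1-\E[N]\geq1-nh$, while a constant test has error $1$.

\subsubsection*{On the class $\mathcal S$}

\paragraph{Upper bound.}
Say that $G'$ \emph{beats} $G$ if $R(G')\geq R(G)$. Under $\PP_G$ and given $\mathcal X$, the difference $R(G')-R(G)$ is a sum of $N(G\triangle G')$ independent terms $\pm\xi_i-1/2$. By \eqref{subgauss}, $\E[e^{(\pm\xi_i-1/2)/(2\sigma^2)}]\leq\rho$, so Markov's inequality gives
\begin{equation}\label{chernoff}
\PP_G[G'\text{ beats }G\mid\mathcal X]\leq\rho^{N(G\triangle G')}.
\end{equation}

\begin{lemma}\label{Upper}
Let $G\in\mathcal S\cup\{\emptyset\}$ and $h>0$. The $\PP_G$-probability that some $G'\in\mathcal S\cup\{\emptyset\}$ with $|G\triangle G'|\geq h$ beats $G$ is at most $\varepsilon_n(h)$.
\end{lemma}

\begin{proof}
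Such a set $G\triangle G'$ is a union of at most two intervals. One of them has length at least $h/2$, so it contains one of the open cells $J=((j-1)h/4,jh/4)$, with $j$ an integer in $[1,4/h]$. Given $\mathcal X$, the score of $G'$ depends only on the set of design points in $G'$, and there are at most $1+n(n+1)/2\leq n^2$ such sets. By \eqref{chernoff}, the conditional probability that some $G'$ with $G\triangle G'\supseteq J$ beats $G$ is thus at most $n^2\rho^{N(J)}$. By \eqref{design}, this has expectation at most $n^2\rho^{-1}e^{-\lambda nh/4}$. Summing over the cells gives the claim.
\end{proof}

Note that $R(\emptyset)=0$. If $G=\emptyset$ and $T_n^1=1$, some segment of length at least $h$ beats $G$. If $|G|\geq h$ and $T_n^1=0$, then $\emptyset$ beats $G$. Therefore $\gamma_n(T_n^1,\mathcal S)\leq2\varepsilon_n(h)$, which tends to $0$ when $nh/\ln n\to\infty$.

\paragraph{Lower bound.}
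The following bound does not depend on the design.

\begin{lemma}\label{Lower}
Suppose that the noise is Gaussian, and let $M\geq2$ be an integer with $Mh<1$. For every design independent of the noise and every test $\tau_n$,
$$\gamma_n(\tau_n,\mathcal S)\geq1-\frac{2n}{\sigma^2M\ln M}-\frac1{M^{1/4}}.$$
\end{lemma}

\begin{proof}
Choose disjoint segments $G_1,\ldots,G_M$ of length $h$, and put
$$d_q=\PP_{G_q}[\tau_n=1\mid\mathcal X]-\PP_\emptyset[\tau_n=1\mid\mathcal X]\leq1.$$
Then $\gamma_n(\tau_n,\mathcal S)\geq1-\frac1M\E\big[\sum_qd_q\big]$. We bound $\sum_qd_q$ for each value of $\mathcal X$, and all expectations below are conditional on it.

Let $Q=\{q:N(G_q)\leq\frac12\sigma^2\ln M\}$. As there are only $n$ design points, the indices outside $Q$ contribute at most $2n/(\sigma^2\ln M)$. Under $\PP_\emptyset$, the likelihood ratios $L_q=e^{R(G_q)/\sigma^2}$ are independent, with mean $1$ and second moment $e^{N(G_q)/\sigma^2}$, which is at most $\sqrt M$ for $q\in Q$. By the Cauchy--Schwarz inequality,
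\[
\sum_{q\in Q}d_q=\E_\emptyset\Big[\tau_n\sum_{q\in Q}(L_q-1)\Big]\leq\Big(\sum_{q\in Q}\E_\emptyset\big[(L_q-1)^2\big]\Big)^{1/2}\leq M^{3/4}.\qedhere
\]
\end{proof}

Take $M=\lceil1/h\rceil-1$. If $nh/\ln n\to0$, then $Mh\to1$ and eventually $\ln M\geq\frac12\ln n$, so the bound of Lemma \ref{Lower} tends to $1$. Theorem \ref{TestThm} is proved.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{EstThm}}

When only one endpoint moves, the count in Lemma \ref{Upper} can be replaced by a geometric series.

\begin{lemma}\label{Endpoint}
Let $G=[a,b]$ and $r>0$. The $\PP_G$-probability that some $[a,b']\in\mathcal S$ with $|b'-b|\geq r$ beats $G$ is at most $C_0e^{-\lambda nr}$. The same holds for the segments $[a',b]\in\mathcal S$ with $|a'-a|\geq r$.
\end{lemma}

\begin{proof}
Consider the candidates with $b'\geq b+r$, if there are any. Their symmetric differences with $G$ are nested and contain $J=(b,b+r)$. Given $\mathcal X$, candidates with the same value of $N(G\triangle[a,b'])$ therefore have the same score. By \eqref{chernoff} and \eqref{design}, the probability that one of them beats $G$ is at most
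$$\E\Big[\sum_{j\geq N(J)}\rho^j\Big]=\frac{\E[\rho^{N(J)}]}{1-\rho}\leq\frac{C_0}2e^{-\lambda nr}.$$
The candidates with $b'\leq b-r$ are handled in the same way with $J=(b-r,b)$, and the left endpoint with $J=(a-r,a)$ and $J=(a,a+r)$.
\end{proof}

A maximizer of $R$ over a class containing $G$ beats $G$. Hence \eqref{Est0} follows from Lemma \ref{Endpoint} with $a=0$, and \eqref{EstS} from Lemma \ref{Upper}.

For \eqref{EstMu}, write $G=[a,b]$ and $\hat G_n=[\hat a,\hat b]$. If they are disjoint, then $|\hat G_n\triangle G|\geq\mu$, which has probability at most $\varepsilon_n(\mu)$. Otherwise $a\leq\hat b$ and $\hat a\leq b$. Since $\mathds 1(z\in[s,t])=\mathds 1(z\geq s)-\mathds 1(z>t)$ whenever $s\leq t$,
$$R([a,\hat b])+R([\hat a,b])=R(\hat G_n)+R(G).$$
Each term on the left is at most $R(\hat G_n)$, so each is at least $R(G)$. In other words, both $[a,\hat b]$ and $[\hat a,b]$ beat $G$. If $|\hat G_n\triangle G|\geq x/n$, then $|\hat a-a|$ or $|\hat b-b|$ is at least $x/(2n)$, and Lemma \ref{Endpoint} gives \eqref{EstMu}.\hfill$\blacksquare$

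\subsection{Proof of Corollary \ref{Rates}}

\paragraph{Upper bounds.}
The loss is at most $1$. Integrating \eqref{Est0} and \eqref{EstMu} over $x\in(0,n]$ gives
$$\mathcal R_n(\mathcal S_0)\leq\frac{C_0}{\lambda n},\qquad\mathcal R_n(\mathcal S(\mu))\leq\frac{4C_0}{\lambda n}+\varepsilon_n(\mu),$$
where $\varepsilon_n(\mu)=o(1/n)$. By \eqref{EstS}, $\mathcal R_n(\mathcal S)\leq h+\varepsilon_n(h)$, and $\varepsilon_n(h)=o(1/n)$ for $h=16(\ln n)/(\lambda n)$.

\paragraph{Lower bounds.}
Let $s=1-1/n<t<1$. The segments $[0,s]$ and $[0,t]$ belong to $\mathcal S_0$, and to $\mathcal S(\mu)$ for large $n$. The corresponding laws coincide on the event $\{N((s,t])=0\}$. Its probability is at least $p$, where $p=1$ under (DD) and $p=(1-1/n)^n\geq1/4$ under (RD). By the triangle inequality, the risks of any estimator at these two segments sum to at least $p(t-s)$. Letting $t\to1$ shows that both minimax risks are at least $p/(2n)$.

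Finally, let the noise be Gaussian, and take $h=\sigma^2(\ln n)/(8n)$ and $M=\lceil1/h\rceil-1$. The bound of Lemma \ref{Lower} tends to $3/4$, so for large $n$ every test has error at least $1/2$. Given any estimator $\tilde G_n$, consider $\tau_n=\mathds 1(|\tilde G_n|\geq h/2)$. Since $\PP_\emptyset=\PP_{[0,0]}$, an error of either kind entails a loss of at least $h/2$ at some $G\in\mathcal S$. By Markov's inequality,
$$\frac12\leq\gamma_n(\tau_n,\mathcal S)\leq\frac4h\sup_{G\in\mathcal S}\E_G\big[|\tilde G_n\triangle G|\big].$$
Thus $\mathcal R_n(\mathcal S)\geq\sigma^2(\ln n)/(64n)$ for large $n$.\hfill$\blacksquare$

\end{document}
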